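# Product exploration measures in surrogate-based cooperative optimization: a dimension threshold and a failure of cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of surrogate-based cooperative optimization covers members that explore through the distance to the sampled set. The pseudo expected improvement algorithm (EGO-PEI) explores instead through a product of terms $1-\mathrm{Corr}$. We ask whether this product fills the domain, and whether it still does so when points are shared. We consider Gaussian correlations on a convex body of $\mathbb R^\nu$, and algorithms that keep all earlier points in the product and whose exploitation measure lies between two positive constants. With fixed hyperparameters, a single such algorithm converges for every continuous objective if and only if $\nu\le2$. The same threshold decides whether one cycle of EGO-PEI becomes dense as its batch grows. For $\nu\ge3$ and hyperparameters in a compact set, no team of such algorithms converges, because none of them can accumulate points in a certain layer next to the boundary. On the unit cube, with hyperparameters at most $\tau<2$, their points accumulate only on faces of dimension at most $4/(2-\tau)$. On the square, we give two strongly anisotropic algorithms that converge separately and fail when they cooperate. Finally, a monotone radial product measure guarantees convergence with arbitrary partners exactly when the logarithm of its factor is not locally integrable.

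**Keywords** Cooperative optimization · Pseudo expected improvement · Exploration measure · Greedy energy points · Equilibrium measure

## 1 Introduction

When one evaluation of an objective function takes hours, it pays to evaluate many points at once. A parallel surrogate-based method must then keep those points apart before any of their values is known. García-García et al. (2020) formalized this task through *exploration measures*, and used them to coordinate several *Sequential Multi-point Infill Sampling Algorithms* (SMISAs) that share their points.

Their cooperative algorithm CPEI has two members. CORS-RBF (Regis and Shoemaker 2007) uses the distance to the nearest sampled point. EGO-PEI (Zhan et al. 2017) uses the product of $1-\mathrm{Corr}$ over a set of sampled points. Both functions satisfy the axioms of an exploration measure, but the convergence theorems assume the first one. Under those theorems, one suitable member makes the whole team convergent, whatever the other members do.

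This paper asks whether the product can play the same role. There are two questions. Does an algorithm based on it converge when it works alone? If so, can cooperation destroy that convergence?

We answer both for Gaussian correlations on convex bodies, for members that maximize the product up to a subexponential factor. A lone member that uses all earlier points and fixed hyperparameters converges exactly in dimensions one and two. From dimension three onwards there is an open set that no such member can fill, with any partners. In dimension two, cooperation between two convergent members can leave almost all of a square with only finitely many samples. We also determine which monotone radial products are protected against this effect.

Section 2 discusses related work and Sect. 3 defines the algorithms under study. The theorems are stated in Sect. 4 and applied to EGO-PEI and CPEI in Sect. 5. Section 6 lists what remains open. All proofs are in Appendix 1.

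## 2 Prior research

The problem is to minimize a continuous black-box function $f$ on a compact set $\mathcal D\subset\mathbb R^\nu$. An algorithm is *convergent* if its best value tends to $\min_{\mathcal D}f$ for every such $f$. For a deterministic algorithm this holds if and only if its points are always dense (Törn and Žilinskas 1989). Indeed, if a ball is never visited, $f$ can be lowered inside it without changing the run.

Three lines of work are related to ours.

- *Convergence of infill criteria.* García-García et al. (2020, Theorems 2 and 3) prove density for teams with a distance-based member. For expected improvement, Vazquez and Bect (2010) prove density for sufficiently rough kernels, Bull (2011) gives rates, and Yarotsky (2013) gives inconsistent examples with very smooth kernels. These results do not cover the product measure.

- *Boundary bias.* Mohammadi et al. (2022) use the product over all design points, and add artificial points to discourage sampling on the boundary. Bånkestad et al. (2026) and Bånkestad and Sjölund (2026) study the preference of variance-based criteria for faces and corners. The effect found here concerns a different criterion, and it persists for an unlimited budget.

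- *Greedy energy points.* Maximizing the product amounts to minimizing a potential. López García and Saff (2010) identify the limit distribution of greedy points for kernels that satisfy the maximum principle. Hardin et al. (2019) prove covering properties for hypersingular Riesz kernels. Kernels that are strictly subharmonic off the diagonal lead to equilibrium measures of full support (see Damelin and Nathe 2024). Superharmonic kernels push the mass to the boundary (Borodachov et al. 2019, Sect. 4.5), and Kryvonos and Matzke (2027) show that on polytopes they push it to low-dimensional faces.

Our density proof for $\nu\le2$ applies the classical subharmonicity argument to a new kernel. For $\nu\ge3$, however, this kernel is superharmonic at short range and subharmonic at long range, so neither theory applies on a general domain. Theorems 2 and 3 below need no sign condition on the Laplacian. They also hold for every configuration of earlier points, and not only for energy minimizers, which is what cooperation requires. We know of no earlier version of Theorem 4.

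## 3 Product measures in the cooperative framework

### 3.1 Greedy members

From now on $\mathcal D$ is a convex body, that is, a compact convex set with nonempty interior. For $\theta\in(0,\infty)^\nu$ put $|u|_\theta^2=\sum_k\theta_ku_k^2$. The *product measure* of a finite set $Z\subset\mathcal D$ is

$$d_Z^\theta(x)=\prod_{z\in Z}\left(1-e^{-|x-z|_\theta^2}\right).\tag{1}$$

This is Eq. (11) of García-García et al. (2020) with the Gaussian correlation used in their experiments.

A *run* is the sequence $z_1,z_2,\dots$ of all sampled points, beginning with a finite initial design. We assume that no point is sampled twice. In a cooperative run, finitely many members contribute points in turn.

**Definition 1** (*Greedy member*) Suppose that a member chooses its $j$th point $y_j$ using a finite set $Z_j\subset\mathcal D$ and hyperparameters $\theta^j$, where $|Z_j|\to\infty$. The member is *greedy* if

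$$d_{Z_j}^{\theta^j}(y_j)\ \ge\ e^{-o(|Z_j|)}\max_{\mathcal D}d_{Z_j}^{\theta^j}.\tag{2}$$

It has *full memory* if $Z_j$ consists of all the points that precede $y_j$ in the run.

A subexponential tolerance of this kind appears in the pseudo Leja sequences of Białas-Cież and Calvi (2012). Here it absorbs the exploitation measure $w$. Recall that the *soft* criterion maximizes $w\,d_{Z_j}$, while the *hard* criterion maximizes $w$ subject to $d_{Z_j}\ge\beta_j\max d_{Z_j}$.

**Proposition 1** *A SMISA that uses (1) with $|Z_j|\to\infty$ is greedy in each of the following cases:*

1. *it uses the soft criterion, and all its exploitation measures satisfy $0<m\le w\le M$ for fixed $m,M$;*
2. *it uses the hard criterion with $\inf_j\beta_j>0$;*
3. *it uses the soft criterion with a fixed $\theta$ and a fixed continuous $w\ge0$ that has finitely many zeros.*

*Proof* Given in Appendix 1. □

Case 1 is the assumption on $w$ in Theorem 3 of García-García et al. (2020). Case 3 describes a cycle of EGO-PEI.

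### 3.2 Blind sets

Hyperparameters are often re-estimated during a run, so we let them range over a compact set $\Theta\subset(0,\infty)^\nu$.

**Definition 2** (*Blind set*) A relatively open set $B\subset\mathcal D$ is *blind* for $\Theta$ if for each compact $A\subset B$ there is $\eta>0$ such that

$$d_Z^\theta(x)\le e^{-\eta|Z|}\max_{\mathcal D}d_Z^\theta\qquad\text{for all }x\in A,\ \theta\in\Theta\text{ and finite }Z\subset\mathcal D.\tag{3}$$

By (2), a greedy member with hyperparameters in $\Theta$ places only finitely many points in $A$. Its points therefore have no accumulation point in $B$. Since $Z$ is arbitrary in (3), neither partners nor artificial points can change this.

## 4 Convergence analysis

We begin with a member that works alone. Let $K_\theta(u)=-\log(1-e^{-|u|_\theta^2})$. The *equilibrium measure* $\lambda_\theta$ is the unique probability measure on $\mathcal D$ that minimizes $\iint K_\theta(x-z)\,d\mu(x)\,d\mu(z)$.

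**Theorem 1** (A single SMISA) *Let a run be generated by one greedy member with full memory and fixed $\theta$. Then $\frac1n\sum_{i\le n}\delta_{z_i}$ converges weakly to $\lambda_\theta$. The run is dense in $\mathcal D$ if and only if $\nu\le2$.*

*Proof* Given in Appendix 1. □

The threshold does not depend on $\theta$, so a shorter correlation length does not remove it. The next theorem locates the obstruction.

**Theorem 2** (The blind layer) *Let $\nu\ge3$ and let $\Theta$ be compact. There is $\delta>0$ such that*

$$\{x\in\mathcal D:\ 0<\operatorname{dist}(x,\partial\mathcal D)<\delta\}$$

*is blind for $\Theta$. Consequently, if all the members of a cooperative algorithm are greedy with hyperparameters in $\Theta$, none of its runs is dense.*

*Proof* Given in Appendix 1. □

On the cube a blind set can be written down, and in high dimension it occupies nearly all of the domain.

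**Theorem 3** (The cube) *Let $\mathcal D=[0,1]^\nu$, let $\Theta$ be compact, and suppose that $\theta_k\le\tau$ for all $\theta\in\Theta$ and all $k$. Define*

$$B=\Big\{x\in\mathcal D:\ \sum_{k:\,0<x_k<1}\max\{0,\,1-2\tau x_k(1-x_k)\}>2\Big\}.$$

1. *The set $B$ is blind for $\Theta$. It contains no local maximizer of $d_Z^\theta$ for any $\theta\in\Theta$ and any nonempty finite $Z\subset\mathcal D$.*
2. *If $\tau<2$, every point of $\mathcal D\setminus B$ lies on a face of dimension at most $4/(2-\tau)$.*
3. *The volume of $\mathcal D\setminus B$ is at most $16\exp(-\nu/\max\{2,4\tau\})$.*

*Proof* Given in Appendix 1. □

For example, if $\nu=10$ and $\tau=1$, every accumulation point of a greedy member has at least six coordinates equal to $0$ or $1$. For local maximizers the condition $\tau<2$ is sharp. If all $\theta_k=2$ and $Z$ is the set of vertices, the centre of the cube is a strict local maximizer in every dimension.

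We now turn to the plane, where each member is convergent by itself.

**Theorem 4** (Cooperation can destroy convergence) *Let $\mathcal D=[0,1]^2$ and $\varepsilon=e^{-24}$. Consider two greedy members with full memory and hyperparameters*

$$\theta^{(1)}=\alpha(1,\varepsilon^2),\qquad\theta^{(2)}=\alpha(\varepsilon^2,1).$$

*For each compact $A\subset(0,1)^2$ there is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$:*

1. *every run of either member alone is dense;*
2. *every run in which the two members alternate has only finitely many points in $A$.*

*Proof* Given in Appendix 1. □

The two members are the same algorithm with different hyperparameters. This is the *homogeneous* kind of cooperation suggested in the conclusions of García-García et al. (2020). Their theorems exclude such a failure for the distance measure. Our constants were chosen to shorten the proof and are far from practical values.

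Finally, we ask which products do give a guarantee against arbitrary partners. Let $\varphi:[0,\infty)\to[0,1]$ be continuous and nondecreasing, and vanish only at $0$. Use $\prod_{z\in Z}\varphi(\|x-z\|)$ in place of (1) in Definition 1. Fix $p\ge2$. We call $\varphi$ *safe* if a run is dense whenever every $p$th point comes from a greedy member with full memory, whatever the other points are.

**Theorem 5** (Safe product measures) *The function $\varphi$ is safe if and only if*

$$\int_0^1r^{\nu-1}\log\frac1{\varphi(r)}\,dr=\infty.$$

*Proof* Given in Appendix 1. □

Thus (1) is unsafe in every dimension, including $\nu=1$. Replacing each factor $1-\mathrm{Corr}$ by $\exp\{-(1-\mathrm{Corr})^{-\nu/2}\}$ makes it safe. Both statements follow after a linear change of variables that turns $|\cdot|_\theta$ into the Euclidean norm.

## 5 Application to EGO-PEI and CPEI

EGO-PEI restarts its product in each cycle. Fix one cycle, with evaluated set $X$, fitted hyperparameters $\theta$ and a positive fitted process variance. The expected improvement $\mathrm{EI}_X$ is then continuous, and it vanishes only on $X$. The batch of size $q$ consists of the first $q$ terms of the sequence

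$$y_j\in\arg\max_{\mathcal D}\ \mathrm{EI}_X\cdot d^\theta_{\{y_1,\dots,y_{j-1}\}}.$$

By Proposition 1(3), this sequence is a greedy run with full memory. Theorems 1 and 2 give the following statement about the unmodified algorithm.

**Corollary 1** *In one cycle of EGO-PEI as above, let $q\to\infty$.*

1. *The empirical distribution of the batch tends to $\lambda_\theta$. The limit depends on the observed values only through $\theta$.*
2. *If $\nu\le2$, the best value in the batch tends to $\min_{\mathcal D}f$.*
3. *If $\nu\ge3$, there is a continuous objective with the same values on $X$ for which the error after the cycle is at least $1$ for every $q$.*

For part 3, the blind layer contains a ball that meets neither $X$ nor the sequence, and we lower $f$ in that ball.

Proposition 1(3) allows arbitrary sets $Z_j$, so it also applies to the EGO-PEI member within a cycle of CPEI. The number of points that this member places in a compact subset of a blind set stays bounded as $q$ grows. In a large batch, such sets can be filled only by the CORS-RBF member.

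These statements are asymptotic in $q$. We have run no experiments, and we do not claim that they explain results obtained with small batches.

## 6 Conclusions and future research

The axioms of an exploration measure do not ensure that it explores. For greedy members with full memory on convex bodies, the Gaussian product measure fills the domain only in dimensions one and two. In the plane, sharing points with another convergent member can remove even that property. The guarantee is restored by a factor whose logarithm is not locally integrable.

Three questions remain open. The first is the threshold for correlations $\exp(-\sum_k\theta_k|u_k|^{p_k})$ with $p_k<2$. The second is whether Theorem 4 persists for moderate anisotropy, or has an analogue on an interval. The third is the behaviour of EGO-PEI with fixed $q$ and infinitely many cycles. Our results do not cover that regime, because each cycle starts with an ordinary expected improvement step.

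## Appendix 1

Write $K_\theta(u)=F(|u|_\theta^2)$ with $F(t)=-\log(1-e^{-t})$, and put $g(t)=-F'(t)=1/(e^t-1)$. For probability measures on $\mathcal D$ define

$$U_\theta^\mu(x)=\int K_\theta(x-z)\,d\mu(z),\qquad I(\mu,\sigma)=\int U^\mu_\theta\,d\sigma,\qquad I(\mu)=I(\mu,\mu).$$

Let $\mu_Z$ be the uniform probability measure on $Z$, and let $\mu_n=\mu_{\{z_1,\dots,z_n\}}$. Then $d_Z^\theta=\exp(-|Z|\,U_\theta^{\mu_Z})$. Condition (2) says that the chosen point minimizes $U_\theta^{\mu_Z}$ up to $o(1)$. Condition (3) says that $U_\theta^{\mu_Z}\ge\min_{\mathcal D} U_\theta^{\mu_Z}+\eta$ on $A$.

We use four elementary facts.

**(F1)** $F(t)=-\log t+h(t)$, where $h(t)=\log\frac t{1-e^{-t}}$ is smooth on $[0,\infty)$ and $0\le h(t)\le t/2$.

**(F2)** With $t=|u|_\theta^2>0$ and $g=g(t)$, we have $tg<1<t(1+g)$ and

$$\partial_kK_\theta=-2\theta_ku_kg,\qquad\theta_k^{-1}\partial_k^2K_\theta=2g\left[2\theta_ku_k^2(1+g)-1\right].$$

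**(F3)** If $\mu^j\to\mu$ weakly, $\theta^j\to\theta$ and $y_j\to y$, then $U_\theta^\mu(y)\le\liminf U_{\theta^j}^{\mu^j}(y_j)$. Moreover, the averages of $U_{\theta^j}^{\mu^j}$ over a fixed solid ellipsoid converge to the average of $U_\theta^\mu$. The first claim follows by truncating the kernel. The second holds because the averaged kernel is continuous.

**(F4)** Since $F(t)=\sum_{l\ge1}e^{-lt}/l$ and Gaussians have positive Fourier transforms, $2I(\mu,\sigma)\le I(\mu)+I(\sigma)$. The inequality is strict for distinct measures of finite energy. Hence $I$, which is lower semicontinuous and not identically infinite, has a unique minimizer.

### Proposition 1

*Proof* In cases 1 and 2, inequality (2) holds with the constant factors $m/M$ and $\inf_j\beta_j$.

In case 3, let $X$ be the zero set of $w$ and let $x$ maximize $d_Z^\theta$. By (F1), $d_Z^\theta=Pe^{-H}$, where $P(y)=\prod_{z\in Z}|y-z|_\theta^2$ and $H$ is $\Lambda|Z|$-Lipschitz on $\mathcal D$. The constant $\Lambda$ does not depend on $Z$.

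For $r\le\frac12\operatorname{diam}\mathcal D$, choose a segment $J\subset\mathcal D$ of length $r$ with endpoint $x$. The points within distance $\rho$ of $X$ occupy a fraction at most $\kappa=2\rho|X|/r$ of $J$. Take $\rho$ so that $\kappa<1$.

We use the Remez inequality (Borwein and Erdélyi 1995, Theorem 5.1.1) in the following form. A real polynomial of degree at most $N$ that is bounded in modulus by $1$ on a fraction $1-\kappa$ of a segment is bounded by $\big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\big)^N$ on the whole segment. Applied to $P$, it gives $y\in J$ with $\operatorname{dist}(y,X)\ge\rho$ and

$$d_Z^\theta(x)\le e^{\Lambda r|Z|}\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)^{2|Z|}d_Z^\theta(y).$$

Given $\gamma>0$, choose $r$ and then $\rho$ so that the factor on the right is at most $e^{\gamma|Z|}$. Let $c>0$ be the minimum of $w$ over the points at distance at least $\rho$ from $X$. A maximizer $y^*$ of $w\,d_Z^\theta$ then satisfies

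$$d_Z^\theta(y^*)\ge\frac c{\max w}\,e^{-\gamma|Z|}\,d_Z^\theta(x).$$

Since $\gamma$ is arbitrary and $c$ does not depend on $Z$, (2) follows. □

### Theorem 1

*Proof* After a linear change of variables, $\theta=(1,\dots,1)$. We drop the subscript $\theta$ and put $V=I(\lambda)$.

*Step 1: approximation of $\lambda$.* Let $\xi$ have law $\lambda$, and let $\zeta$ be independent of $\xi$ and uniform on $\mathcal D$. For $0<s<1$, let $\sigma$ be the law of $(1-s)\xi+s\zeta$. This measure is supported in $\mathcal D$ and has a bounded density, so $U^\sigma$ is continuous.

It is a mixture of translates of the law of $(1-s)\xi$. By (F4), its energy is at most the energy of that law. Since $1-e^{-ct}\ge c(1-e^{-t})$ for $0\le c\le1$, we obtain

$$I(\sigma)\le V-2\log(1-s).$$

*Step 2: the limit distribution.* This step adapts the vertex-direction argument for energy minimization (see Pronzato and Zhigljavsky 2020) to a singular kernel. Let $E_n=\sum_{i\ne l\le n}K(z_i-z_l)$ and $e_n=E_n/n^2$.

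For every $T$ we have $\iint\min(K,T)\,d\mu_n\,d\mu_n\le e_n+T/n$. Hence, if $\mu_n\to\mu$ along a subsequence, then $I(\mu)\le\liminf e_n$ along that subsequence. Along it we also have $I(\mu_n,\sigma)\to I(\mu,\sigma)$. By compactness and (F4),

$$2I(\mu_n,\sigma)\le e_n+I(\sigma)+o(1).$$

Greediness gives $U^{\mu_n}(z_{n+1})\le I(\mu_n,\sigma)+o(1)$. Therefore

$$E_{n+1}=E_n+2nU^{\mu_n}(z_{n+1})\le\Big(1+\frac1n\Big)E_n+n\big(I(\sigma)+o(1)\big).$$

Dividing by $n+1$ and summing yields $\limsup e_n\le I(\sigma)$. Let $s\to0$. Every weak limit of $\mu_n$ has energy at most $V$, and so equals $\lambda$.

*Step 3: full support for $\nu\le2$.* Minimality gives $I(\lambda,\sigma')\ge V$ for every probability measure $\sigma'$ on $\mathcal D$ of finite energy. Take for $\sigma'$ normalized restrictions of Lebesgue measure and of $\lambda$. It follows that $U^\lambda\ge V$ almost everywhere on $\mathcal D$ for both measures. Since $\int U^\lambda d\lambda=V$, we have $U^\lambda=V$ $\lambda$-almost everywhere. Lower semicontinuity then gives $U^\lambda\le V$ on $\operatorname{supp}\lambda$.

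Regard $\mathcal D$ as a subset of $\mathbb R^2$, also when $\nu=1$, and define $U^\lambda$ on $\mathbb R^2$ by the same radial kernel. Put $\Omega=\mathbb R^2\setminus\operatorname{supp}\lambda$. By (F2),

$$\Delta K=4g\,[\,t(1+g)-1\,]>0,$$

so $\Delta U^\lambda>0$ on $\Omega$.

The continuity principle (Ransford 1995, Theorem 3.1.3) concerns the potential $-\int\log|x-z|\,d\mu(z)$ of a finite, compactly supported measure in the plane. It states that the upper limit of this potential at a point of the support equals its upper limit along the support. By (F1), the same holds for $U^\lambda$. Thus $\limsup U^\lambda\le V$ at each point of $\partial\Omega$. Also, $U^\lambda\to0<V$ at infinity.

If $U^\lambda(x)\ge V$ at some $x\in\Omega$, then $U^\lambda$ attains a maximum in $\Omega$, contradicting $\Delta U^\lambda>0$. Hence $U^\lambda<V$ on $\Omega$. The relatively open set $\mathcal D\cap\Omega$ therefore has zero $\nu$-dimensional volume, and is empty. So $\operatorname{supp}\lambda=\mathcal D$, and Step 2 shows that the run is dense.

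For $\nu\ge3$ the run is not dense by Theorem 2, whose proof does not use the present theorem. □

### Theorem 2

*Proof* Suppose that the layer of width $1/j$ is not blind for any $j$. Then it contains a compact set $A_j$ for which (3) fails for every $\eta>0$. Put $a_j=\operatorname{dist}(A_j,\partial\mathcal D)\in(0,1/j)$ and take $\eta=a_j^2$. We obtain $x_j\in A_j$, $\theta^j\in\Theta$ and a nonempty finite set $Z_j$ such that

$$u_j(x_j)<\min_{\mathcal D}u_j+a_j^2,\qquad\text{where }u_j=U_{\theta^j}^{\mu^j}\text{ and }\mu^j=\mu_{Z_j}.$$

*Step 1: the points of $Z_j$ cannot cluster at a near-minimizer.* Let $y_j$ minimize $u_j(y)+\|y-x_j\|^2$ on $\mathcal D$. Comparison with $x_j$ gives

$$\|y_j-x_j\|<a_j,\qquad u_j(y_j)<\min_{\mathcal D}u_j+j^{-2}.\tag{4}$$

Thus $y_j$ is an interior point and $y_j\notin Z_j$. The optimality conditions give $\nabla u_j(y_j)\to0$ and $\partial_k^2u_j(y_j)\ge-2$.

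Since $\nu\ge3$, (F2) yields

$$\sum_k\theta_k^{-1}\partial_k^2K_\theta=4tg+4g\,(tg)-2\nu g\le4-2g.$$

Put $G_j(z)=g(|y_j-z|_{\theta^j}^2)$. For a constant $C$ depending only on $\Theta$, we conclude that

$$\int G_j\,d\mu^j\le C,\qquad\int G_j(z)(y_j-z)\,d\mu^j(z)\to0.\tag{5}$$

*Step 2: passage to the limit.* Along a subsequence, $y_j\to x\in\partial\mathcal D$, $\theta^j\to\theta$ and $\mu^j\to\mu$. Put $G(z)=g(|x-z|_\theta^2)$. For each $T$, the functions $\min(G_j,T)$ converge uniformly to $\min(G,T)$. Hence $\int G\,d\mu\le C$, and in particular $\mu(\{x\})=0$.

Where $G_j>T$, the bound $tg<1$ gives $\|y_j-z\|=O(T^{-1/2})$. Replacing $G_j$ by $\min(G_j,T)$ therefore changes the second integral in (5) by $O(T^{-1/2})$, uniformly in $j$. The same estimate holds for $G$ and $\mu$. Letting $j\to\infty$ and then $T\to\infty$ gives

$$\int G(z)(x-z)\,d\mu(z)=0.\tag{6}$$

*Step 3: the limit measure lies on the supporting hyperplanes.* Let

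$$N=\{a\in\mathbb R^\nu:\ a\cdot(x-z)\ge0\text{ for all }z\in\mathcal D\},\qquad L=N^\perp.$$

As $x$ is a boundary point, $N\ne\{0\}$. Take the scalar product of (6) with $a\in N$. Since $G>0$, we get $a\cdot(x-z)=0$ for $\mu$-almost every $z$. Finitely many elements of $N$ span $L^\perp$, so $\mu$ is carried by $x+L$.

*Step 4: a better point.* Choose $b\in\operatorname{int}\mathcal D$ and write $b-x=l+v$. Here $l\in L$, and $v$ is orthogonal to $L$ for the inner product of $|\cdot|_\theta$. For each nonzero $a\in N$ we have $a\cdot v=a\cdot(b-x)<0$.

The ray $\{x+sv:s>0\}$ meets $\operatorname{int}\mathcal D$. Otherwise a separating hyperplane would provide a nonzero $a\in N$ with $a\cdot v\ge0$. Fix an interior point $y=x+sv$ of this ray. For $z\in x+L$,

$$|y-z|_\theta^2=|x-z|_\theta^2+s^2|v|_\theta^2.$$

Thus $U_\theta^\mu$ is finite and continuous near $y$, and $U_\theta^\mu(y)<U_\theta^\mu(x)$. Choose a ball $Q\subset\mathcal D$ around $y$ on which the average of $U_\theta^\mu$ is smaller than $U_\theta^\mu(x)$. By (F3) and (4),

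$$U_\theta^\mu(x)\le\liminf u_j(y_j)\le\lim\frac1{|Q|}\int_Qu_j=\frac1{|Q|}\int_QU_\theta^\mu<U_\theta^\mu(x).$$

This contradiction shows that some layer is blind.

If all members are greedy with hyperparameters in $\Theta$, a closed ball in that layer contains only finitely many points of the run. The run is therefore not dense. □

### Theorem 3

*Proof* For a set $S$ of coordinates, define

$$\mathcal L_S=\sum_{k\in S}\left[\theta_k^{-1}\partial_k^2+2(2x_k-1)\partial_k\right],\qquad\Gamma_S(x)=\sum_{k\in S}\big(1-2\tau x_k(1-x_k)\big)-2.$$

The first-order term is chosen for the identity

$$u_k^2-(2x_k-1)u_k=x_k(1-x_k)-z_k(1-z_k),\qquad u=x-z.$$

For distinct $x,z\in\mathcal D$, this identity and (F2) give

$$\begin{aligned}\mathcal L_SK_\theta(x-z)&=2g\Big[\sum_{k\in S}\big(2\theta_kx_k(1-x_k)-2\theta_kz_k(1-z_k)-1\big)+2g\sum_{k\in S}\theta_ku_k^2\Big]\\&\le-2g\,\Gamma_S(x).\end{aligned}\tag{7}$$

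In the last step we used $z_k(1-z_k)\ge0$, $\theta_k\le\tau$ and $tg<1$. Moreover, $g\ge g_0:=g(\nu\tau)>0$.

Fix $x^0\in B$, and let $S$ index the positive terms in the sum that defines $B$. Then $\Gamma_S(x^0)>0$. Choose $r,\gamma>0$ such that every $y\in\mathcal D$ with $\|y-x^0\|\le2r$ satisfies $\Gamma_S(y)\ge\gamma$. We also require $2r<\min(x^0_k,1-x^0_k)$ for $k\in S$. All such points $y$ belong to $B$, so $B$ is relatively open.

Let $Z$ be nonempty and put $U=U_\theta^{\mu_Z}$. At a local maximizer of $d_Z^\theta$, the function $U$ is smooth and has a local minimum. If $x^0$ were such a point, we would have $\mathcal L_SU(x^0)\ge0$, contrary to (7).

Now take $x\in\mathcal D$ with $\|x-x^0\|\le r$, and consider the ball

$$Q=\{y:\ \|y-x\|\le r,\ y_k=x_k\text{ for }k\notin S\}\subset\mathcal D.$$

On $Q$ we have $\mathcal L_S\|y-x\|^2\le C_1:=\max_{\theta\in\Theta}\sum_k(2/\theta_k+4)$. Put $c=g_0\gamma/C_1$ and $W(y)=U(y)+c\|y-x\|^2$. By (7), $\mathcal L_SW<0$ on $Q\setminus Z$, while $W=+\infty$ on $Q\cap Z$. So $W$ attains its minimum over $Q$ on the relative boundary of $Q$. Consequently,

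$$U(x)=W(x)\ge\min_{\mathcal D}U+cr^2.$$

The constant $cr^2$ does not depend on $x$, $\theta$ or $Z$. A finite covering of any compact $A\subset B$ completes part 1.

For part 2, each coordinate in $(0,1)$ contributes at least $1-\tau/2$ to the sum.

For part 3, a coordinate with $0<\min(x_k,1-x_k)\le1/(4\tau)$ contributes at least $1/2$. Outside $B$, the number $R$ of such coordinates is therefore at most $4$. For a uniform point of the cube, $R$ is binomial with parameters $\nu$ and $a=\min\{1,1/(2\tau)\}$. Hence

$$\Pr(R\le4)\le16\,\mathbb E\,2^{-R}=16(1-a/2)^\nu\le16e^{-a\nu/2}.\qquad\square$$

To check the example after Theorem 3, take all $\theta_k=2$ and let $Z$ be the set of vertices. At the centre, the gradient and the mixed derivatives of $U$ vanish by symmetry. By (F2), $\partial_k^2U=4g^2>0$ there.

### Theorem 4

*Proof* Part 1 follows from Theorem 1. For part 2, assume $\alpha\le1/2$ and define

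$$k_1(u)=\log\frac2{u_1^2+\varepsilon^2u_2^2},\qquad k_2(u)=\log\frac2{\varepsilon^2u_1^2+u_2^2},\qquad V_s^\mu(y)=\int k_s(y-z)\,d\mu(z).$$

Both kernels are nonnegative on $\mathcal D-\mathcal D$, and (F3) holds for them too. Since $\int_0^1-\log|y-z|\,dy\le1+\log2$ for $z\in[0,1]$,

$$\int_{\mathcal D}V_s^\mu(y)\,dy\le2+3\log2<5.\tag{8}$$

By (F1), $K_{\theta^{(s)}}-k_s+\log(2\alpha)$ takes values in $[0,\alpha]$ on $\mathcal D-\mathcal D$. Therefore, whenever member $s$ chooses $z_{n+1}$ and $n$ is large,

$$V_s^{\mu_n}(z_{n+1})\le\min_{\mathcal D}V_s^{\mu_n}+2\alpha\le6.\tag{9}$$

*Step 1: member 2 keeps mass away from the horizontal edges.* Consider the strip $\{y\in\mathcal D:y_2<\varepsilon\}$. For two points $y,z$ in it, $k_2(y-z)\ge\log\varepsilon^{-2}=48$. By (9), member 2 can sample this strip at a large time $n+1$ only if it contains at most $n/8$ earlier points. Apply this to the last such visit. Among the first $n$ points, member 2 contributes at most $n/8+O(1)$ to the strip.

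The same bound holds for $\{y_2>1-\varepsilon\}$. Member 2 supplies half of the run, so the closed band $H=\{y\in\mathcal D:\varepsilon\le y_2\le1-\varepsilon\}$ satisfies

$$\liminf_n\mu_n(H)\ge\tfrac14.\tag{10}$$

Interchanging the coordinates gives the corresponding statement for member 1.

*Step 2: this keeps member 1 out of $A$.* Suppose that no $\alpha_0$ exists. Then there are $\alpha_j\to0$ and corresponding runs that visit $A$ infinitely often. After passing to a subsequence and using symmetry, we may assume that in each run member 1 makes infinitely many of these visits.

Choose a late visit $x^j\in A$ in the $j$th run, and let $\mu^j$ be the empirical measure of the preceding points. By (9) and (10), we can arrange that

$$V_1^{\mu^j}(x^j)\le\min_{\mathcal D}V_1^{\mu^j}+2\alpha_j,\qquad\mu^j(H)\ge\tfrac14-\tfrac1j.$$

Pass to limits $x\in A$ and $\mu$. Since $H$ is closed, $\mu(H)\ge1/4$. By (F3), $V_1^\mu(x)$ is at most the average of $V_1^\mu$ over any solid ellipse contained in $\mathcal D$.

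In the coordinates $(y_1,\varepsilon y_2)$, the function $V_1^\mu$ is a constant plus twice a logarithmic potential, so it is superharmonic. Its average over a disc in these coordinates is at most its value at the centre. Hence $V_1^\mu(x)\le V_1^\mu(y)$ for every interior point $y$.

As $x$ is interior, the minimum principle shows that $V_1^\mu$ is constant on $(0,1)^2$. By (8), the constant is less than $5$. In the same coordinates, the distributional Laplacian of $V_1^\mu$ is $-4\pi$ times the image of $\mu$. Thus $\mu((0,1)^2)=0$.

The mass of $H$ must then lie on the two vertical edges, and one of them carries at least $1/8$. Take an interior point $y$ within distance $\varepsilon$ of that edge. For every $z$ on the edge, $k_1(y-z)\ge48$. So $V_1^\mu(y)\ge6$, which is a contradiction. □

### Theorem 5

*Proof* In this proof, let $K(r)=-\log\varphi(r)$ and let $U^\mu$ be its potential. The function $K$ is nonnegative and nonincreasing, and $K(r)\to\infty$ as $r\to0$.

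Assume first that the integral diverges. Suppose that a run has no point within distance $\delta$ of some $x\in\mathcal D$. Then $\min_{\mathcal D}U^{\mu_n}\le K(\delta)$ for all $n$. Let $y_1,y_2,\dots$ be the points of the greedy member. Its $i$th point has at most $pi+O(1)$ predecessors, so greediness gives $\sum_{l<i}K(\|y_i-y_l\|)=O(i)$. Hence, for some $C$ and all $N$,

$$\sum_{i\ne l\le N}K(\|y_i-y_l\|)\le CN^2.$$

There is $c>0$ such that, for each $r\in(0,1]$, the set $\mathcal D$ can be partitioned into at most $r^{-\nu}/c$ sets of diameter less than $r$. By the Cauchy–Schwarz inequality, at least $cr^\nu N^2$ ordered pairs $(i,l)$, including the diagonal ones, satisfy $\|y_i-y_l\|<r$. Since $K_T=\min(K,T)$ is nonnegative and nonincreasing,

$$c\,\nu\int_0^1K_T(r)\,r^{\nu-1}dr\le\frac1{N^2}\sum_{i,l\le N}K_T(\|y_i-y_l\|)\le C+\frac TN.$$

Letting $N\to\infty$ and then $T\to\infty$ contradicts the divergence. So $\varphi$ is safe.

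Assume now that the integral converges. Averaging over $\mathcal D$ gives a constant $C$ with $\min_{\mathcal D}U^\mu\le C$ for every probability measure $\mu$ on $\mathcal D$. Choose a closed ball $Q\subset\mathcal D$, with centre $x$ and radius $r$, such that $K(2r)>3(C+1)$.

Let the partners propose new points that converge to $x$, as a local search might. They supply at least half of the run. For large $n$ we thus have $\mu_n(Q)\ge1/3$, and so $U^{\mu_n}>C+1$ on $Q$. The greedy member therefore visits $Q$ only finitely often. The only accumulation point of the run in the interior of $Q$ is $x$, and the run is not dense. □
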